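# Expiration Is No Harder Than Deletion: Linear Sketches in the Sliding Window Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized numerical linear algebra has two main tools, row sampling and linear sketching. Braverman, Drineas, Upadhyay, Woodruff, and Zhou brought row sampling to the sliding window model. We do the same for sketching, through one general theorem.

Consider any problem that asks for a sum of nonnegative losses over the data, with relative error, for all queries in a fixed family at once. Suppose that $S$ bits give error $\varepsilon/\mathrm{polylog}$ when the algorithm is shown each deleted item. We prove that a deterministic sliding window algorithm achieves error $\varepsilon$ while keeping $\tilde O(S/\varepsilon)$ bits between updates. No smoothness or sensitivity assumption is needed, and the bound does not depend on the number of queries. The factor $1/\varepsilon$ is optimal. The theorem fails for sketches that answer only one query, and for insertion-only algorithms.

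The general theorem makes no claim about running time. For Euclidean norms we also give an explicit algorithm, which is a Johnson–Lindenstrauss lemma for sliding windows. For any fixed set $Q$ of vectors in $\mathbb Z^n$, it approximates $\|\mathbf Ax\|_2$ for all $x\in Q$ in $\tilde O(n\log|Q|/\varepsilon^2)$ total space and $|Q|\cdot\mathrm{poly}$ time per update. This gives near-linear space for all pairwise distances among $n$ time series, and $\tilde O(nk/\varepsilon^2)$ space for $k$-sparse regression. The previous bounds for both were quadratic in $n$.

## 1 Introduction

In the sliding window model of Datar et al. [DGIM02], an algorithm reads a stream and answers questions about its last $W$ items. The difficulty is that items leave silently. A turnstile algorithm is handed each deleted item and can subtract it. A sliding window algorithm must discount an item that it has already forgotten.

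Two general methods address this difficulty. The first keeps checkpoints, that is, summaries of a few suffixes of the stream. It underlies exponential, smooth, and almost-smooth histograms [DGIM02, BO07, KR22]. Braverman, Drineas, Upadhyay, Woodruff, and Zhou [BDU+19] showed that the central problems of linear algebra are not smooth. They placed checkpoints by the Loewner order instead. For rows in $\mathbb R^n$ this needs about $n$ checkpoints, and so multiplies the streaming space by $n$.

The second method, introduced in the same work and developed in [BDM+20], samples each row according to its importance among the later rows. It gives spectral approximation in $\tilde O(n^2/\varepsilon^2)$ space, and it has been extended to $\ell_p$ subspace embeddings [WY23] and clustering [WZZ23]. When additive error $\varepsilon\|\mathbf A\|_F^2$ is acceptable, Frequent Directions can also be run on windows [YWL+24].

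Neither method has the power of linear sketching. Suppose the columns of $\mathbf A$ are $n$ time series and we want all their pairwise distances. A random projection [JL84] solves this in $\tilde O(n/\varepsilon^2)$ space, even with deletions. Row sampling cannot do so: if $\mathbf B$ is an $n\times n$ zero-one matrix and $n$ is large, then preserving just the column norms of $n\mathbf I+\mathbf B$ requires every row. Subtracting an approximation of the expired rows does not work either, since two series may be very close inside the window and far apart immediately before it. To our knowledge, no subquadratic algorithm with relative error was known for this problem or for sparse regression. This leads to the following question.

> *Can everything that a linear sketch approximates be approximated on a sliding window in about the same space?*

We answer it positively for all sums of nonnegative losses, provided that the sketch is correct for all queries simultaneously. We also show that this proviso is necessary.

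### 1.1 Our Contributions

A *loss* is a function $f:\mathcal U\times Q\to\{0\}\cup[1,R]$, where $\mathcal U$ is a finite universe of items and $Q$ is any set of queries. We assume that $\mathcal U$ contains a *blank* item whose loss is always zero. For a sequence $\sigma=(a_1,\dots,a_m)$, write
$$F^\sigma_s(x)=\sum_{i=s}^m f(a_i,x).$$
For example, integer rows and $f(a,x)=|\langle a,x\rangle|^p$ give $\|\mathbf Ax\|_p^p$ on bounded integer vectors $x$. Regression costs, projection costs, clustering costs, and cut values are also sums of losses. Arbitrarily small losses can be accommodated with a small additive error (see Section 5.1).

**Definition 1.1** (Replay Sketch). A *replay sketch* for $f$ of size $S$ and accuracy $\eta$ is a randomized map from sequences $\sigma$ of length at most $W$ to $S$-bit strings, with the following property. For every $\sigma$ and $s$, a decoder that is given the string, the random bits, and $a_1,\dots,a_{s-1}$ outputs a function $\hat F$ with
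$$\Pr\Big[\,|\hat F(x)-F^\sigma_s(x)|\le\eta F^\sigma_s(x)\text{ for all }x\in Q\,\Big]\ge\frac23 .$$
The random bits do not count toward $S$.

A turnstile algorithm that approximates all queries is a replay sketch, because the decoder can delete the prefix. So is a linear sketch $\mathbf A\mapsto\mathbf{SA}$ that approximates all queries.

**Theorem 1.2** (From Sketches to Sliding Windows). *There is an absolute constant $c>0$ such that the following holds. Let $0<\varepsilon\le\frac12$ and $\Lambda=\log(2WRS/\varepsilon)$. Suppose $f$ has a replay sketch of size $S\ge1$ and accuracy $\eta=c\varepsilon/\Lambda^3$. Then there is a deterministic algorithm with*
$$O\!\left(\frac S\varepsilon\,\Lambda^{10}\right)$$
*bits of state that, at all times, approximates the total loss of the last $w$ items within a factor $1\pm\varepsilon$, for every $w\le W$ and every $x\in Q$. Moreover, its answers are the exact suffix losses of a sequence of items determined by its state.* (See Section 3.)

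Here an algorithm is an automaton, as in the reduction from turnstile algorithms to linear sketches in [LNW14]. We count the bits kept between updates, and not the time or scratch space needed to compute a transition.

Conversely, a sliding window algorithm that approximates all queries is a replay sketch: pad $\sigma$ with blanks to length $W$, and let the decoder append $s-1$ more. Theorem 1.2 therefore characterizes the sliding window complexity of every loss, up to a factor $\tilde O(1/\varepsilon)$ and a polylogarithmic change in accuracy. Seeing the expiring items saves no more than that.

Our second result is explicit and counts all memory. We assume that the $i$-th vector of $Q$ can be generated from $i$ in $N^{O(1)}$ time and $O(n\log N)$ space, as is the case for sparse vectors.

**Theorem 1.3** (Johnson–Lindenstrauss on Sliding Windows). *Let the rows of the stream and the vectors of $Q$ lie in $\{-M,\dots,M\}^n$. Let $0<\varepsilon\le\frac12$ and $N=2nMW/\varepsilon$. There is a deterministic algorithm that, given any $w\le W$ and $x\in Q$, returns $(1\pm\varepsilon)\|\mathbf Ax\|_2^2$, where $\mathbf A$ consists of the last $w$ rows. It uses*
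$$O\!\left(\frac n{\varepsilon^2}\,\log(N|Q|)\,\log^5N\right)$$
*bits, including scratch space. It takes $|Q|\cdot N^{O(1)}$ time per update and $N^{O(1)}$ time per query.* (See Section 4.)

The choice $Q=\{e_i-e_j\}$ gives all pairwise distances, in polynomial time when $M,W,1/\varepsilon\le\mathrm{poly}(n)$. Taking $Q$ to be all $(k+1)$-sparse vectors, with the response as an extra column, gives the least squares cost of every $k$-sparse solution of bounded precision.

**Theorem 1.4** (Optimality). *For sparse queries, the space in Theorem 1.3 is optimal up to logarithmic factors whenever it is subquadratic in $n$. In Theorem 1.2, the factor $1/\varepsilon$ is necessary. That theorem becomes false if the replay sketch need only answer one query, or if it is replaced by an insertion-only algorithm.* (See Theorem 5.4 and Appendix B.)

Table 1 lists some consequences. Theorem 1.2 also extends to items with arbitrary expiration times, the model of Blank et al. [BCH+25] (see Corollary 5.3).

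| Problem | Previous space | This paper | Reference |
|---|---|---|---|
| Any loss with a replay sketch of size $S$ | | $\tilde O(S/\varepsilon)$ † | Theorem 1.2 |
| Distances between all columns | $\tilde O(n^2/\varepsilon)$ [DGIM02] | $\tilde O(n/\varepsilon^2)$ | Theorem 1.3 |
| All $k$-sparse least squares costs | $\tilde O(n^2/\varepsilon^2)$ [BDU+19] | $\tilde O(nk/\varepsilon^2)$ | Theorem 1.3 |
| All $k$-sparse $\ell_p$ costs, $0<p<2$ | $\tilde O(n^2/\varepsilon^2)$ [WY23] | $\tilde O(nk/\varepsilon^3)$ † | Corollary 5.2 |
| Sums in any cone of dimension $D$ | | $\tilde O(D/\varepsilon)$ † | Corollary 5.1 |
| Spectral approximation | $\tilde O(n^2/\varepsilon^2)$ [BDU+19] | $\tilde O(n^2/\varepsilon)$ † | Corollary 5.1 |

Table 1: Space in bits. All new bounds are deterministic. Those marked † count only the state between updates. The last two allow an inverse polynomial additive error.

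### 1.2 Overview of Our Techniques

**Counting instead of simulating.** The sliding window algorithm never runs the sketch. We use the sketch only to prove that there are $2^{\tilde O(S/\varepsilon)}$ essentially different windows, where two windows are alike if all their suffix losses nearly agree. The algorithm stores the names of representatives and combines them by merge-and-reduce [BS80], which [BDM+20] applied to windows with coresets as the summaries.

**Removing the help from the decoder.** The decoder of a replay sketch knows the expired prefix, and the prefix may reveal everything about the window. To stop this leak, we cut the sequence into blocks and resample them independently. The chain rule, as in lower bounds for augmented indexing [MNSW95], then bounds the total information that the decoder obtains about the individual blocks.

Resampling has a price. The later blocks act as noise, and the noise is small only in expectation for each query. A union bound would cost a factor $\log|Q|$, which can be as large as the dimension. We avoid it by having the decoder *certify* its error, using hashing and bit tests in the style of [CM05]. For each query it outputs an interval that always contains the truth and is short on average. We call such an output an *enclosure*.

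**From enclosures to uniform approximation.** The main technical step shows that an enclosure carrying $K$ bits of information can describe only $2^{O(K\log K)}$ well-separated functions. For exact values, this is related to the fact that Las Vegas one-way protocols for total functions can be made deterministic [DHRS97]. For approximate values we give a halving argument. It maintains a random estimate of the unknown function. In each round it draws a fresh enclosure, and either conditions on it or resamples the estimate through it. One of the two operations halves the information in the estimate. The conditioning step is borrowed from correlation rounding [RT12].

**Storing queries instead of rows.** The explicit algorithm represents a block by the queries on which a learner makes mistakes, an idea from [Aar05, HR10]. The learner is matrix multiplicative weights [TRW05]. Its error is naturally additive, so we run it in a basis that changes with the position in the window. To find the bases, we apply the determinant argument behind online leverage scores [CMP16, WY22] to the queries rather than the rows.

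**Organization of the rest of the paper.** Section 2 proves the lemma on enclosures. Section 3 proves Theorem 1.2. Section 4 proves Theorem 1.3, and uses only Section 3.3 from the earlier material. Section 5 gives applications and a lower bound. Notation and standard facts are in Appendix A, and counterexamples are in Appendix B.

## 2 A General Lemma on Enclosures

**Definition 2.1** (Enclosure). Let $B$ be a random variable that determines a function $G:X\to\mathbb R$, and let $w:X\to(0,\infty)$. An *enclosure of $G$ of width $w$* is a random variable $Y$, jointly distributed with $B$, that assigns an interval $Y(x)$ to each $x\in X$, such that:

1. Always, $G(x)\in Y(x)$ for all $x$.
2. For every $x$ and every value $b$ of $B$, we have $\mathbb E\big[\,|Y(x)|\;\big|\;B=b\big]\le w(x)$.

In this section $B=G$.

**Lemma 2.2** (Enclosures bound packings). *Let $\mathcal P$ be a finite set of functions on $X$, and let $r\ge1$ be an integer with $2^r\ge16\log|\mathcal P|$. Suppose that any two distinct $g,g'\in\mathcal P$ satisfy $|g(x)-g'(x)|>8r\,w(x)$ for some $x$. If $G$ is uniform on $\mathcal P$ and has an enclosure $Y$ of width $w$ with $I(G;Y)\le K$, then*
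$$\log|\mathcal P|\le2rK+2 .$$

*Proof.* For $t=0,\dots,r$ we construct side information $P$ and an estimate $C\in\mathcal P$, jointly distributed with $G$, with three properties.

- (a) $I(G;P)\le tK$.
- (b) $I(G;C\mid P)\le2^{-t}\log|\mathcal P|$.
- (c) $\mathbb E\big[\,|C(x)-G(x)|\;\big|\;G=g,P=p\big]\le t\,w(x)$ for all $x$ and all possible $(g,p)$.

For $t=0$, let $P$ be constant and let $C=G$. Given $(G,P,C)$ for some $t$, draw $Y$ from its conditional law given $G$, so that it is independent of $(P,C)$ given $G$. By the chain rule,
$$I(G;C\mid P)=I(G,Y;C\mid P)=I(Y;C\mid P)+I(G;C\mid P,Y).$$
One of the two terms on the right is at most half of the left side.

*Case 1: the second term is at most half.* Replace $P$ by $(P,Y)$ and keep $C$. This gives (b) for $t+1$. Property (a) follows from
$$I(G;Y\mid P)=H(Y\mid P)-H(Y\mid G)\le I(G;Y)\le K.$$
Property (c) persists because $C$ and $Y$ are independent given $(G,P)$.

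*Case 2: the first term is at most half.* Keep $P$. Given $(P,Y)$, draw a conditionally independent copy $(G',C')$ of $(G,C)$, and replace $C$ by $C'$. Property (a) is unchanged. Since $C'$ and $G$ are independent given $(P,Y)$,
$$I(G;C'\mid P)\le I(Y;C'\mid P)=I(Y;C\mid P),$$
which gives (b). Both $G(x)$ and $G'(x)$ lie in $Y(x)$, so
$$|C'(x)-G(x)|\le|C'(x)-G'(x)|+|Y(x)|.$$
Given $(G,P,Y)$ and $G'=g'$, the estimate $C'$ has the law of $C$ given $P$ and $G=g'$. Hence the first term has conditional expectation at most $t\,w(x)$. Given $(G,P)$, the second term has expectation at most $w(x)$. This proves (c) for $t+1$.

Now take $t=r$, so that $I(G;C\mid P)\le\frac1{16}$. Let $\nu_{g,p}$ be the law of $C$ given $G=g$ and $P=p$, and let $\nu_p$ be its law given $P=p$. Call $(g,p)$ *typical* if $d_{TV}(\nu_{g,p},\nu_p)<\frac14$. Pinsker's inequality gives $\mathbb E[d_{TV}(\nu_{G,P},\nu_P)^2]\le\frac1{32}$. Therefore $(G,P)$ is typical with probability at least $\frac12$.

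For each $p$, at most one $g$ is typical. Indeed, suppose $g\ne g'$ are separated at $x$, and consider the event $|C(x)-g(x)|\le4r\,w(x)$. By (c) and Markov's inequality, it has probability at least $\frac34$ under $\nu_{g,p}$ and at most $\frac14$ under $\nu_{g',p}$. These two laws are thus at distance at least $\frac12$.

It follows that $G$ can be guessed from $P$ with probability at least $\frac12$. By (a) and Fano's inequality,
$$\log|\mathcal P|=I(G;P)+H(G\mid P)\le rK+1+\tfrac12\log|\mathcal P|.\qquad\square$$

## 3 Replay Sketches in the Sliding Window Model

Fix a loss and a replay sketch as in Theorem 1.2, and put $L=\lceil\log W\rceil+1\le\Lambda$. We may assume $\eta\le\frac13$. In Sections 3.1 and 3.2, $\sigma$ denotes a sequence of length $W$.

An *envelope* is a positive function $U_s(x)$ on $[W]\times Q$ that is nonincreasing in $s$. We say that $\sigma$ lies *under* $U$ if $F^\sigma_s(x)\le U_s(x)$ for all $s$ and $x$. We first measure errors relative to a fixed envelope, and then tighten the envelope.

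### 3.1 Enclosures from a Sketch

**Lemma 3.1** (Enclosures for blocks). *Let $\sigma$ be a random sequence that always lies under $U$. Cut it into consecutive blocks $\sigma_1,\dots,\sigma_m$, starting at fixed positions $s_1<\dots<s_m$. For each $j$ there is an enclosure $Y_j$ of the total loss of $\sigma_j$, jointly distributed with $\sigma_j$ and of width $7\eta U_{s_j}$, such that*
$$\sum_{j=1}^m I(\sigma_j;Y_j)=O\!\left(\frac S\eta\,L^2\log\frac W\eta\right).$$

*Proof.* The statement involves only the law of each pair $(\sigma_j,Y_j)$. We may therefore work with *independent* blocks $B_1,\dots,B_m$, where $B_j$ has the law of $\sigma_j$. Let $G_j:Q\to\mathbb R$ be the total loss of $B_j$. Pointwise on $Q$, we have
$$0\le G_j\le U_{s_j},\qquad\sum_{i>j}\mathbb E\,G_i\le\mathbb E\,F^\sigma_{s_j}\le U_{s_j}.\tag{1}$$

**The message.** Let $k=\lceil L/\eta\rceil$ and let $h:[m]\to[k]$ be uniformly random. Write $i[b]$ for the $b$-th of the $L$ binary digits of $i$. For $u\in[k]$, $b\in[L]$ and $\beta\in\{0,1\}$, define the groups
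$$T_u=h^{-1}(u),\qquad T_{u,b,\beta}=\{i\in T_u:i[b]=\beta\}.$$
For each of these $k(2L+1)$ groups, concatenate its blocks in order and take $\rho=O(\log(W/\eta))$ independent replay sketches of the result. Let $Z$ consist of $h$ and the random bits of all the sketches.

Fix $j$ and a group $T$. From the sketches, $Z$, and $B_{<j}=(B_1,\dots,B_{j-1})$, we can run the decoders and take the pointwise median. This gives an estimate $\hat N_{T,j}$ of $\sum_{i\in T,\,i\ge j}G_i$. We use the estimate $0$ for an empty sum.

Let $E$ be the event that all the estimates, over all $T$ and $j$, have relative error at most $\eta$ everywhere on $Q$. By a Chernoff bound and a union bound over the pairs $(T,j)$, the event $E$ has probability at least $1-\eta$, conditioned on any $h$ and any blocks. Let $\Pi$ consist of the sketches and the indicator of $E$.

**The enclosures.** If $E$ fails, put $Y_j=[0,U_{s_j}]$, which contains $G_j$ by (1). Otherwise let $u=h(j)$ and define
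$$N_j=\sum_{i>j,\ h(i)=u}G_i,\qquad y=\hat N_{T_u,\,j},\qquad z=\sum_{b=1}^L\hat N_{T_{u,b,1-j[b]},\,j}.$$
The groups appearing in $z$ all exclude $j$. Every other member of $T_u$ belongs to at least one of them and at most $L$ of them. Hence
$$y\in(1\pm\eta)(G_j+N_j),\qquad(1-\eta)N_j\le z\le(1+\eta)LN_j.$$
We put
$$Y_j=\left[\frac y{1+\eta}-\frac z{1-\eta},\ \frac y{1-\eta}\right].$$
This interval contains $G_j$. Its length is at most
$$\frac{2\eta}{1-\eta}(G_j+N_j)+\frac{1+\eta}{1-\eta}LN_j\le3\eta G_j+3LN_j.$$
By independence and (1), $\mathbb E[N_j\mid B_j]\le U_{s_j}/k$. Adding the contribution of the event that $E$ fails, we get
$$\mathbb E\big[\,|Y_j|\;\big|\;B_j\big]\le(3\eta+3L/k+\eta)\,U_{s_j}\le7\eta U_{s_j}.$$

**The information.** The enclosure $Y_j$ is a function of $(\Pi,Z,B_{<j})$, and $B_j$ is independent of $(Z,B_{<j})$. Therefore
$$\sum_jI(B_j;Y_j)\le\sum_jI(B_j;\Pi\mid Z,B_{<j})\le H(\Pi)\le k(2L+1)\rho S+1.\qquad\square$$

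**Corollary 3.2** (Enclosures for all suffixes). *Let $\sigma$ be a random sequence that always lies under $U$. The function $(s,x)\mapsto F^\sigma_s(x)$ has an enclosure $Y$ of width $7L\eta U$ with $I(\sigma;Y)\le K$, where*
$$K=O\!\left(\frac S\eta\,L^3\log\frac W\eta\right)$$
*does not depend on $U$ or on the law of $\sigma$.*

*Proof.* For $\ell=0,\dots,L-1$, cut $[W]$ into consecutive intervals of length $2^\ell$, the last possibly shorter, and apply Lemma 3.1. Given $\sigma$, draw the enclosure $Y_J$ of each interval $J$ independently, from its conditional law given the block $\sigma_J$.

Each suffix $[s,W]$ is a disjoint union of at most $L$ of these intervals. Let $Y(s,x)$ be the Minkowski sum of the corresponding intervals $Y_J(x)$. It contains $F^\sigma_s(x)$. Each such $J$ starts at $s$ or later, and $U$ is nonincreasing. Thus the expected length of $Y(s,x)$ given $\sigma$ is at most $7L\eta U_s(x)$. Finally, conditional independence gives
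$$I(\sigma;Y)\le\sum_JI(\sigma;Y_J)=\sum_JI(\sigma_J;Y_J)\le K.\qquad\square$$

### 3.2 Counting Windows

Let $\gamma=\varepsilon/(10L)$, and let $r$ be the least positive integer with $2^r\ge16(2rK+3)$. Then $r=O(\Lambda+\log\frac1c)$. Since $\eta=c\varepsilon/\Lambda^3$, we can fix the absolute constant $c$ small enough that
$$8r\cdot7L\eta\le\gamma.\tag{2}$$
With this choice, $r=O(\Lambda)$ and $K=O(S\Lambda^7/\varepsilon)$.

**Lemma 3.3** (Nets under an envelope). *For each envelope $U$ there is a set $\mathcal P(U)$ of at most $2^{2rK+2}$ sequences with the following property. For every $\sigma$ under $U$, some $\tau\in\mathcal P(U)$ satisfies $|F^\sigma-F^\tau|\le\gamma U$ everywhere.*

*Proof.* Let $\mathcal P(U)$ be a maximal set of sequences under $U$ in which any two have suffix losses differing by more than $\gamma U_s(x)$ at some $(s,x)$. Maximality gives the approximation property.

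Suppose the set is larger than claimed. Choose a subset $\mathcal P$ with $2rK+2<\log|\mathcal P|\le2rK+3$, and let $\sigma$ be uniform on it. Distinct members of $\mathcal P$ have distinct functions $F^\sigma$, so we may identify them with these functions. By Corollary 3.2, inequality (2), and the choice of $r$, Lemma 2.2 applies with $w=7L\eta U$. It gives $\log|\mathcal P|\le2rK+2$, a contradiction. $\square$

Call two sequences $\sigma,\tau$ of equal length *$\delta$-close* if $e^{-\delta}F^\sigma_s(x)\le F^\tau_s(x)\le e^\delta F^\sigma_s(x)$ for all $s$ and $x$.

**Theorem 3.4** (There are few windows). *The sequences of length $W$ can be partitioned into $2^{O(S\Lambda^9/\varepsilon)}$ classes so that any two sequences in a class are $\frac\varepsilon{2L}$-close.*

*Proof.* We associate envelopes $U^0,U^1,\dots$ with $\sigma$. Start with the constant $U^0=WR$. If $\sigma$ lies under $U^t$, let $\tau_t$ be the first member of $\mathcal P(U^t)$ that approximates $\sigma$ as in Lemma 3.3, and put
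$$U^{t+1}=F^{\tau_t}+\gamma U^t.$$
This is an envelope, and it satisfies
$$F^\sigma\le U^{t+1}\le F^\sigma+2\gamma U^t.$$
Since $\gamma\le\frac14$, after $T=\lceil\log(WR/\gamma)\rceil=O(\Lambda)$ rounds we have
$$F^\sigma\le U^T\le\frac{F^\sigma}{1-2\gamma}+(2\gamma)^TWR\le(1+4\gamma)F^\sigma+\gamma.$$

Classify sequences by $U^T$. Each round has at most $2^{2rK+2}$ outcomes given the previous rounds. The number of classes is thus at most $2^{T(2rK+2)}=2^{O(S\Lambda^9/\varepsilon)}$.

If $\sigma$ and $\sigma'$ are in the same class, then $F^{\sigma'}\le(1+4\gamma)F^\sigma+\gamma$. Every suffix loss is either zero or at least $1$. So $F^{\sigma'}$ vanishes wherever $F^\sigma$ does, and $F^{\sigma'}\le(1+5\gamma)F^\sigma$ elsewhere. By symmetry, the two sequences are $5\gamma$-close. $\square$

### 3.3 Algorithm

Let REDUCE be any procedure that replaces a sequence of length at most $W$ by a $\delta$-close sequence with a short description. Algorithm 1 stores sequences only through these descriptions.

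---

**Algorithm 1** SLIDE

**Input:** A stream of items, a window size $W$, and a procedure REDUCE.
**Output:** At each time, a sequence that stands in for the window.

1. Initialize two empty lists of sequences, OLD and NEW.
2. **for** each item $a$ **do**
3. &emsp; Append REDUCE$(a)$ to NEW.
4. &emsp; **while** the last two sequences $\sigma,\sigma'$ of NEW have equal length **do** replace them by REDUCE$(\sigma\circ\sigma')$.
5. &emsp; **if** the sequences in NEW have total length $W$ **then** set OLD $\leftarrow$ NEW and empty NEW.
6. To answer a query about the last $w$ items, use the last $w$ items of the concatenation of OLD and NEW.

---

**Lemma 3.5.** *Algorithm 1 holds $O(L)$ descriptions. Every sequence that it holds is $L\delta$-close to the corresponding part of the stream, and so is their concatenation. The concatenation covers the window.*

*Proof.* If $\sigma,\tau$ are $\delta$-close and $\sigma',\tau'$ are $\delta$-close, then so are $\sigma\circ\sigma'$ and $\tau\circ\tau'$. This is because a suffix of a concatenation is either a suffix of the second part, or a suffix of the first part followed by the whole second part. Closeness parameters add under successive replacements.

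By induction, a stored sequence of length $2^\ell$ is $(\ell+1)\delta$-close to the items it represents. Also $\ell+1\le L$. Between updates, the lengths within each list are distinct powers of two. Finally, OLD has total length $W$ once $W$ items have arrived. $\square$

*Proof of Theorem 1.2.* View shorter sequences as padded at the end with blanks. For each length and each class of Theorem 3.4, fix one representative of that length if the class has one. Let REDUCE return the representative, which is described by its length and its class in $O(S\Lambda^9/\varepsilon)$ bits.

Lemma 3.5 with $\delta=\varepsilon/(2L)$ gives $O(S\Lambda^{10}/\varepsilon)$ bits of state. The error factor is $e^{\pm\varepsilon/2}$, which lies within $1\pm\varepsilon$. $\square$

## 4 An Explicit Algorithm for Euclidean Norms

We now prove Theorem 1.3 by implementing REDUCE for quadratic losses. We may assume that $Q$ contains $e_1,\dots,e_n$, that it does not contain $0$, and that $1/\varepsilon$ is an integer. Set
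$$\delta=\frac\varepsilon{4L},\qquad\lambda=\frac\varepsilon{8WnM^2},\qquad\Gamma=4WnM^2.$$
Replace each row $a$ by the matrix $a^\top a+\lambda\mathbf I$. Items are now positive semidefinite matrices $\mathbf D$, with loss $x^\top\mathbf Dx$. For a sequence $(\mathbf D_1,\dots,\mathbf D_m)$ with $m\le W$, write
$$g_j(x)=\sum_{i\ge j}x^\top\mathbf D_ix.$$
Call the sequence *tame* if $\frac\lambda2\|x\|_2^2\le g_j(x)\le\Gamma\|x\|_2^2$ for all $j\le m$ and $x\in Q$. Any sequence that is $(\ln2)$-close to a part of the stream is tame.

### 4.1 Algorithm

A description consists of $m$ and two lists $\mathcal H$ and $\mathcal Z$. Their entries are triples $(j,x,\alpha)$, where $j\in[m]$, the query $x\in Q$ is stored by its index, and $\alpha$ is a rational number of $O(\log N)$ bits. The lists define
$$\mathbf H_i=\frac1\Gamma\mathbf I+\sum_{(j,x,\alpha)\in\mathcal H,\ j\le i}\alpha xx^\top,\qquad\mathbf Z_i=\sum_{(j,x,\alpha)\in\mathcal Z,\ j\le i}\alpha xx^\top.$$
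The sequence being described is
$$\tilde{\mathbf D}_i=\frac1m\,\mathbf H_i^{-1/2}e^{\mathbf X_i}\,\mathbf H_i^{-1/2},\qquad\text{where }\mathbf X_i=\mathbf H_i^{-1/2}\mathbf Z_i\mathbf H_i^{-1/2}.$$
Let $\tilde g_j(x)$ denote its suffix losses. The matrices $\tilde{\mathbf D}_i$ are positive semidefinite, so the output of one compression can be the input of the next. None of these matrices is ever written down.

In Algorithm 2, a hat denotes a value computed with additive error at most $\delta\lambda/100$. For a tame input, this error is at most $\delta g_j(x)/50$. Lemma 4.3 shows how to compute such values.

---

**Algorithm 2** REDUCE for quadratic losses

**Input:** A tame sequence $(\mathbf D_1,\dots,\mathbf D_m)$, given as one row or as two descriptions.
**Output:** A description of a $\delta$-close sequence.

1. $\mathcal H\leftarrow\emptyset$, $\mathcal Z\leftarrow\emptyset$.
2. **for** $j=1,\dots,m$, and for each $x\in Q$ in turn, **do**
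3. &emsp; Let $p=x^\top\mathbf H_j^{-1}x$. **If** $\hat p\ge2\hat g_j(x)$, append $(j,x,1/\hat g_j(x))$ to $\mathcal H$.
4. **while** some $(j,x)$ satisfies $|\hat{\tilde g}_j(x)-\hat g_j(x)|>\frac\delta2\hat g_j(x)$ **do**
5. &emsp; Append $\big(j,x,\pm\frac\delta{40\,\hat g_j(x)}\big)$ to $\mathcal Z$, with the sign of $\hat g_j(x)-\hat{\tilde g}_j(x)$.
6. **return** $(m,\mathcal H,\mathcal Z)$.

---

The first loop finds bases in which every query is short and the input has small total trace.

**Lemma 4.1** (The bases are good). *Throughout the first loop, $|\mathcal H|=O(n\log N)$. When it ends,*
$$x^\top\mathbf H_i^{-1}x\le3g_j(x)\ \text{ for all }i\ge j\text{ and }x\in Q,\qquad\sum_i\operatorname{tr}(\mathbf D_i\mathbf H_i)\le\tau:=n+2|\mathcal H|.$$

*Proof.* Write $g=g_j(x)$. If the test in line 3 fails, then $p\le3g$. If it passes, then $p\ge\hat g$. In that case the update multiplies $\det\mathbf H_j$ by $1+p/\hat g\ge2$, and it changes $p$ to $p/(1+p/\hat g)\le\hat g\le3g$. Later updates only increase the matrices in the Loewner order. This proves the first inequality.

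Each update adds at most $\|x\|_2^2/\hat g\le4/\lambda$ to the trace. After $\ell$ updates, the AM–GM inequality gives
$$2^\ell\le\det(\Gamma\mathbf H_m)\le\left(1+\frac{4\Gamma\ell}{\lambda n}\right)^n.$$
Hence $\ell/n=O(\log N)$.

Finally, $\sum_i\operatorname{tr}\mathbf D_i=\sum_lg_1(e_l)\le n\Gamma$. Exchanging the order of summation gives
$$\sum_i\operatorname{tr}(\mathbf D_i\mathbf H_i)\le n+\sum_{(j,x,\alpha)\in\mathcal H}\alpha\,g_j(x)\le n+2|\mathcal H|.\qquad\square$$

**Lemma 4.2** (Few corrections suffice). *The second loop ends after $O(n\log^2N/\delta^2)$ steps, and its output is $\delta$-close to the input. Throughout the loop, $\|e^{\mathbf X_i}\|_2\le N^{O(1)}$ for all $i$.*

*Proof.* Consider the potential
$$\Psi=\frac1m\sum_i\operatorname{tr}e^{\mathbf X_i}-\sum_i\operatorname{tr}(\mathbf D_i\mathbf Z_i),$$
which starts at $n$. Let $y$ be the largest eigenvalue of any $\mathbf X_i$. Then $\mathbf Z_i\preceq y\mathbf H_i$, so Lemma 4.1 gives
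$$\Psi\ge\frac{e^y}m-\tau\max(y,0)\ge-\tau\ln(m\tau).\tag{3}$$

Suppose $(j,x,\alpha)$ is appended. Write $g=g_j(x)$, and let $\tilde g=\tilde g_j(x)$ before the step. For each $i\ge j$, the step adds $\alpha u_iu_i^\top$ to $\mathbf X_i$, where $u_i=\mathbf H_i^{-1/2}x$. By Lemma 4.1, $\|u_i\|_2^2\le3g$, and so $|\alpha|\|u_i\|_2^2\le1$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ yields
$$e^{\alpha u_iu_i^\top}\preceq\mathbf I+(\alpha+3\alpha^2g)\,u_iu_i^\top.$$
We also have $\frac1m\sum_{i\ge j}u_i^\top e^{\mathbf X_i}u_i=\tilde g$. By the Golden–Thompson inequality, the change in potential satisfies
$$\Delta\Psi\le(\alpha+3\alpha^2g)\tilde g-\alpha g.$$

Put $\theta=|\alpha|g$ and $z=|\tilde g-g|/g$. The bounds on the evaluation errors imply that $\delta/41\le\theta\le\delta/39$, that $z\ge\delta/3$, and that $\alpha$ has the sign of $g-\tilde g$. In particular, $3\theta(1+z)\le z/2$. Thus
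$$\Delta\Psi\le-\theta z+3\theta^2(1+z)\le-\frac{\theta z}2\le-\frac{\delta^2}{250}.$$

By (3), the number of steps is at most $250(n+\tau\ln(m\tau))/\delta^2$, as claimed. Since $\Psi\le n$ throughout, (3) also gives $e^y\le N^{O(1)}$. When the loop ends, $|\tilde g_j(x)-g_j(x)|\le0.55\,\delta\,g_j(x)$ for all $(j,x)$. This implies $\delta$-closeness. $\square$

### 4.2 Space and Running Time

**Lemma 4.3** (Evaluation). *Consider any description reached by Algorithm 2, and any constant $C$. For $x\in Q$, the values $x^\top\mathbf H_i^{-1}x$ and $\tilde g_j(x)$ can be computed with additive error $N^{-C}$, in $N^{O(1)}$ time and with $O(n\log N)$ bits of scratch space.*

*Proof.* Drop the index $i$. A product of $\mathbf H$ or $\mathbf Z$ with a vector takes one scan of a list. By Lemmas 4.1 and 4.2, applied to the steps already taken, the norms of $\mathbf H$, $\mathbf H^{-1}$, $\mathbf Z$, $\mathbf X$ and $e^{\mathbf X}$ are all at most some integer $B=N^{O(1)}$.

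To apply $\mathbf H^{-1}$, truncate the series $B^{-1}\sum_{l\ge0}(\mathbf I-\mathbf H/B)^l$. Since $\|\mathbf I-\mathbf H/B\|_2\le1-B^{-2}$, polynomially many terms give any inverse polynomial accuracy.

Next, note that $\tilde{\mathbf D}=\frac1me^{\mathbf H^{-1}\mathbf Z}\mathbf H^{-1}$. We replace the exponential by $(\mathbf I+\mathbf H^{-1}\mathbf Z/q)^q$ for a sufficiently large $q=N^{O(1)}$, and apply the factors one at a time. For $l\le q$,
$$(\mathbf I+\mathbf H^{-1}\mathbf Z/q)^l=\mathbf H^{-1/2}(\mathbf I+\mathbf X/q)^l\,\mathbf H^{1/2},$$
and this matrix has norm at most $B^2$. Moreover, $|e^t-(1+t/q)^q|\le e^tt^2/q$ for $|t|\le q$. Hence the replacement has error at most $B^4/q$ in operator norm.

Both iterations have polynomial length, and each magnifies a rounding error by at most $N^{O(1)}$. It therefore suffices to keep $O(1)$ vectors in fixed-point arithmetic with $O(\log N)$ bits per entry. Summing over $i\ge j$ gives $\tilde g_j(x)$. $\square$

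*Proof of Theorem 1.3.* Run Algorithm 1 with Algorithm 2 as REDUCE. By induction and Lemma 3.5, every input to REDUCE is $\frac\varepsilon4$-close to a part of the stream, and hence tame. Its suffix losses can be evaluated from its two descriptions by Lemma 4.3, or directly if it is one row. No recursion is needed, because a description does not refer to earlier descriptions.

There are $O(L)$ descriptions. Each has $O(n\log^2N/\delta^2)$ triples of $O(\log(N|Q|))$ bits. This gives the space bound. An update scans the pairs $(j,x)$ at most $N^{O(1)}$ times, which gives the time bound.

On a query, the stored sequence has loss $e^{\pm\varepsilon/4}(\|\mathbf Ax\|_2^2+w\lambda\|x\|_2^2)$, and $w\lambda\|x\|_2^2\le\varepsilon/8$. Evaluate this loss with additive error $\varepsilon/8$. Return $0$ if the result is below $\frac12$, and return the result otherwise. Since $\|\mathbf Ax\|_2^2$ is an integer, the answer has relative error at most $\varepsilon$. $\square$

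## 5 Applications of Techniques

In Sections 5.1 to 5.3, space means the state between updates, as in Theorem 1.2.

### 5.1 Histograms in Any Convex Cone

The exponential histogram [DGIM02] handles the cone $[0,\infty)$, and the spectral histogram [BDU+19] handles the positive semidefinite cone. Theorem 1.2 handles every cone, in space nearly linear in its dimension.

**Corollary 5.1.** *Let $\mathcal K\subseteq\mathbb R^D$ be a closed convex cone, and write $u\preceq v$ if $v-u\in\mathcal K$. Suppose the items lie in $\{-M,\dots,M\}^D$ and satisfy $0\preceq a\preceq b$ for a fixed vector $b$. Let $v$ be the sum of the items in the window. For any $0<\lambda\le1$, a deterministic algorithm with $\tilde O(D/\varepsilon)$ bits maintains a vector $\tilde v$ such that*
$$(1-\varepsilon)v-\lambda b\preceq\tilde v\preceq(1+\varepsilon)v+\lambda b.$$

*Proof.* Let $Q=\{x\in\mathcal K^*:\langle b,x\rangle=1\}$, where $\mathcal K^*$ is the dual cone. Define
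$$f(a,x)=1+\frac{2W}\lambda\langle a,x\rangle\in\Big[1,\frac{3W}\lambda\Big],$$
and add a separate blank item. The number of nonblank items and their sum form an exact replay sketch of $O(D\log(2MW))$ bits.

Apply Theorem 1.2, and let $\tilde v$ be the sum of the items that stand in for the window. For $x\in Q$, this gives $|\langle\tilde v-v,x\rangle|\le\varepsilon\langle v,x\rangle+\lambda$. If $x\in\mathcal K^*$ and $\langle b,x\rangle=0$, then $x$ vanishes on every item. The claim now follows from $\mathcal K^{**}=\mathcal K$. $\square$

Taking the items to be the outer products of the rows gives a spectral approximation of $\mathbf A^\top\mathbf A$ in $\tilde O(n^2/\varepsilon)$ bits. The additive term can be absorbed whenever $\mathbf A^\top\mathbf A\succeq\mathbf I/\mathrm{poly}(nW)$.

### 5.2 $\ell_p$ Norms and Robust Sparse Regression

**Corollary 5.2.** *Fix $0<p\le2$. Let the rows and the vectors of $Q$ lie in $\{-M,\dots,M\}^n$, with $|Q|\ge2$. A deterministic sliding window algorithm with $\tilde O(n\log|Q|/\varepsilon^3)$ bits approximates $\|\mathbf Ax\|_p^p$ within a factor $1\pm\varepsilon$ for all $x\in Q$.*

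*Proof.* We use the following result of [AMS99, Ind06, KNW10]. There is a random matrix $\mathbf S$ with $\tilde O(\eta^{-2})$ rows and $\tilde O(1)$ bits per entry such that, for each fixed integer vector $v$ with polynomially bounded entries, $\mathbf Sv$ determines $(1\pm\eta)\|v\|_p^p$ with probability at least $\frac23$.

Store $\mathbf{SA}$ for $O(\log|Q|)$ independent copies of $\mathbf S$. The decoder subtracts the contribution of the replayed rows, multiplies by $x$, and takes the median estimate. By a union bound over $Q$, this is a replay sketch of size $\tilde O(n\log|Q|/\eta^2)$. Now apply Theorem 1.2. $\square$

For $k$-sparse queries, $\log|Q|=\tilde O(k)$. When $k=n$, the corollary recovers the known quadratic dependence on $n$ for $\ell_p$ subspace embeddings on bounded integer vectors, though with one more factor of $1/\varepsilon$ than sampling [WY23].

### 5.3 Arbitrary Expiration Times

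In the model of [BCH+25], each item arrives with its own expiration time, and items need not expire in the order of their arrival.

**Corollary 5.3.** *Consider streams of at most $T$ items with expiration times in $[T]$. Under the hypothesis of Theorem 1.2 with $W=T^2$, a deterministic algorithm with $O(S\Lambda^{10}/\varepsilon)$ bits approximates the loss of the unexpired items within $1\pm\varepsilon$, for all queries and at all times.*

*Proof.* Encode a multiset of items with expiration times as a sequence of $T$ segments of length $T$. Segment $t$ holds the items that expire at time $t$, padded with blanks. The items that expire after any given time form a suffix.

Call two multisets close if their losses on these suffixes are close. This relation is preserved under unions. For each size $2^\ell\le T$, choose one representative multiset of that size from each class of Theorem 3.4 that has one. Run lines 2 to 4 of Algorithm 1 with unions in place of concatenations. The analysis in Lemma 3.5 applies unchanged. $\square$

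### 5.4 Lower Bounds

**Theorem 5.4.** *Let $\varepsilon\le\frac14$, $M\ge1/\varepsilon$, and $k/\varepsilon^2\le\min(n,W)$. Suppose an algorithm, with probability at least $\frac23$, approximates $\|\mathbf Ax\|_2^2$ within $1\pm\varepsilon$ for all $(k+1)$-sparse $x\in\{-M,\dots,M\}^n$. Then it uses $\Omega(nk/\varepsilon^2)$ bits.*

*Proof.* Let $\beta=\lfloor1/(2\varepsilon)\rfloor\ge2$ and $d=\beta^2k\le n/4$. By the Gilbert–Varshamov bound, there is a code in $\{\pm1\}^d$ of size $2^{\Omega(d)}$ and distance at least $d/4\ge k$. Consider the matrices $\mathbf A=[\mathbf I_d\mid\mathbf B]$, where the $n-d$ columns of $\mathbf B$ are codewords. There are $2^{\Omega(nd)}$ of them.

Suppose $\mathbf A$ and $\mathbf A'$ have different codewords $b$ and $b'$ in column $i$ of their second blocks. Let $u$ agree with $b$ on $k$ coordinates where $b$ and $b'$ differ, and let it vanish elsewhere. For $x=(\beta u,e_i)$,
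$$\|\mathbf Ax\|_2^2=2d\,(1+1/\beta),\qquad\|\mathbf A'x\|_2^2=2d\,(1-1/\beta).$$
Since $1/\beta\ge2\varepsilon$, no answer is valid for both matrices. A correct state thus determines $\mathbf A$, and Fano's inequality gives the bound. $\square$

## A Notation and Preliminaries

Logarithms and entropies are in base $2$, and $\circ$ denotes concatenation. The notation $\tilde O$ hides powers of the logarithms of the numerical parameters $n,D,M,W,R,S,1/\varepsilon,1/\lambda$. It does not hide $\log|Q|$. For an interval $Y(x)$, we write $|Y(x)|$ for its length. Sketches use finitely many random bits, so all our random variables take finitely many values.

Besides the chain rule and data processing, we use the following facts [CT06].

**Fact A.1** (Pinsker). If $\nu_{g,p}$ and $\nu_p$ are the laws of $C$ given $(G,P)=(g,p)$ and given $P=p$, then $\mathbb E[d_{TV}(\nu_{G,P},\nu_P)^2]\le\frac12I(G;C\mid P)$.

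**Fact A.2** (Fano). If $G\in\mathcal P$ can be guessed from $P$ with error probability $\xi$, then $H(G\mid P)\le H_2(\xi)+\xi\log(|\mathcal P|-1)$, where $H_2\le1$ is the binary entropy function.

**Fact A.3.** If $Y_1,\dots,Y_m$ are independent given $B$, then $I(B;Y_1,\dots,Y_m)\le\sum_jI(B;Y_j)$.

We also use one matrix inequality.

**Fact A.4** (Golden–Thompson). For symmetric matrices $\mathbf X$ and $\mathbf Y$, we have $\operatorname{tr}e^{\mathbf X+\mathbf Y}\le\operatorname{tr}(e^{\mathbf X}e^{\mathbf Y})$.

## B Necessity of the Hypotheses

The factor $1/\varepsilon$ is already needed for counting ones. That problem has an exact replay sketch of $O(\log W)$ bits. It requires $\Omega(\varepsilon^{-1}\log^2W)$ bits on sliding windows when $W\ge1/\varepsilon^2$ [DGIM02].

Next, the sketch must be correct for all queries at once. For a single query $x$ revealed at the end, $\|\mathbf Ax\|_2^2$ has a linear sketch of $\tilde O(n/\eta^2)$ bits [AMS99]. On windows, the same task needs quadratic space. In particular, unlike a random projection, the algorithm of Theorem 1.3 must know $Q$ in advance.

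**Lemma B.1.** *Let $W\ge n/2$. Suppose a sliding window algorithm is given one vector $x\in\{0,\pm1\}^n$ at the end of the stream, and decides whether $\mathbf Ax=0$ with probability at least $\frac23$. Then it uses $\Omega(n^2)$ bits.*

*Proof.* Let $k=\lfloor n/2\rfloor$, and let $\mathbf B\in\{0,1\}^{k\times(n-k)}$ be uniformly random. Stream the rows of $[\mathbf I_k\mid\mathbf B]$, and let $\Pi$ be the resulting state.

Suppose we know $\Pi$ and the rows of $\mathbf B$ after row $j$. Append zero rows until exactly the first $j-1$ rows have expired, and query
$$x=e_{k+i}-\sum_{l>j}\mathbf B_{l,i}\,e_l.$$
Every row after row $j$ is orthogonal to $x$, so $\|\mathbf Ax\|_2=\mathbf B_{j,i}$. We thus learn $\mathbf B_{j,i}$ with probability at least $\frac23$. Apply Fact A.2 and the chain rule from the last row to the first, conditioning on the algorithm's random bits. This gives $H(\Pi)\ge(1-H_2(1/3))\,k(n-k)$. $\square$

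Finally, the sketch must support deletions.

**Lemma B.2.** *Let the items and queries range over $[2W]$, with an additional blank item, and let $f(a,x)=\mathbf 1[x\le a]$. This loss can be approximated for all queries on insertion-only streams with $\tilde O(1/\varepsilon)$ bits, but it requires $\Omega(W)$ bits on sliding windows.*

*Proof.* The insertion-only problem is rank estimation with relative error, which [CKMS06] solves deterministically in $\tilde O(1/\varepsilon)$ bits.

For the lower bound, encode a uniformly random $z\in\{0,1\}^W$ by the decreasing stream $a_i=2(W-i)+1+z_i$. After $i-1$ further blanks, the query $x=2(W-i)+2$ has total loss $z_i$. Each bit of $z$ can therefore be recovered from the state with probability at least $\frac23$, and Fact A.2 gives the bound. $\square$
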